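\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short convergence proof for parallel hybrid\\ extragradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the strong convergence theorem of
Hieu, Muu and Anh for finite families of pseudomonotone equilibrium problems
and nonexpansive mappings in a Hilbert space. It uses one inequality for the
extragradient step, one for the projection step, and a single weak cluster
point. The argument covers all three of their algorithms, under weaker
conditions on the relaxation parameters. An example shows that some condition
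on these parameters is needed.

\medskip\noindent
\textbf{Keywords} Equilibrium problem $\cdot$ Extragradient method $\cdot$
Haugazeau's method $\cdot$ Nonexpansive mapping $\cdot$ Strong convergence
\end{abstract}

\section{Introduction}
Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed
and convex. A bifunction is a function $f$ on $C\times C$ that vanishes on the
diagonal. Its equilibrium problem asks for a point of
\[
EP(f)=\{x\in C:\ f(x,v)\ge 0\ \text{for all } v\in C\}.
\]
We write $F(S)$ for the fixed point set of a mapping $S:C\to C$, and call $S$
nonexpansive if it is $1$-Lipschitz. Given bifunctions $f_1,\dots,f_N$,
nonexpansive mappings $S_1,\dots,S_M$ of $C$ into itself and a point
$x_0\in C$, the task is to approximate the point $P_Fx_0$ nearest to $x_0$ in
\[
F=\bigcap_{i=1}^N EP(f_i)\ \cap\ \bigcap_{j=1}^M F(S_j).
\]

Hybrid methods for such problems go back to Haugazeau \cite{Hau}. At each step
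they choose a closed convex set $C_n$ with $F\subset C_n\subset C$ and put
\begin{equation}\label{eq:hybrid}
\begin{cases}
Q_n=\{v\in C:\ \langle x_0-x_n,v-x_n\rangle\le 0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{cases}
\end{equation}
The scheme was developed by Combettes \cite{Com}, Solodov and Svaiter
\cite{SS}, Bauschke and Combettes \cite{BC}, and Nakajo and Takahashi
\cite{NT}. P.\,N.~Anh \cite{Anh} combined it with the extragradient method of
\cite{QMN} to treat the case $M=N=1$.

For arbitrary $M$ and $N$, Hieu, Muu and P.\,K.~Anh \cite{HMA} introduced three
parallel algorithms of the form \eqref{eq:hybrid}. Their main result,
\cite[Theorem 1]{HMA}, is the strong convergence of the first one. Its proof
quotes four lemmas: the demiclosedness principle, the closedness and convexity
of $EP(f)$, a subdifferential optimality condition, and an extragradient
estimate. Three further lemmas show that the iterates exist, that all the
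residuals tend to zero, and that every weak cluster point belongs to $F$. The
Kadec--Klee property then gives strong convergence. Dinh and Kim \cite{DK}
follow a similar plan for a related method. The projection step can also be
handled by an abstract Haugazeau principle; see \cite[Proposition 2.1]{ACS} for
a concise proof and \cite[Theorem 3.1]{Mad} for a recent stochastic version.
These statements still leave one to prove that $F$ is closed and convex and
contains every weak cluster point.

Our aim is a proof that needs less. It rests on two observations.
\begin{itemize}
\item \emph{One} weak cluster point in $F$ is enough. The inequality defining
$Q_n$ then bounds the error of the whole sequence. There is no need to examine
other cluster points, to use the Kadec--Klee property, or to know that $F$ is
closed or convex.
\item The extragradient estimate holds at \emph{every} test point of $C$ if one
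term is retained. In that form it both controls the iterates and shows that the
cluster point solves the equilibrium problems. The separate argument with
subgradients and normal cones is then unnecessary.
\end{itemize}
For each algorithm it remains to check that $F\subset C_n$ and that one scalar
residual has lower limit zero. As a lower limit suffices, the conditions on the
parameters become weaker at no cost. The individual inequalities are classical,
and we credit them where they occur; the contribution is the shorter route
through them.

Section 2 contains the assumptions and the extragradient inequality. Section 3
proves the main theorem and its two variants, and Section 4 gives an example.

\section{Preliminaries}
We use the following textbook facts. A bounded sequence in $C$ has a
subsequence converging weakly to a point of $C$, and the norm is weakly lower
semicontinuous. A real lower semicontinuous strongly convex function on a
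nonempty closed convex set $D$ has a unique minimizer. The projection onto $D$
satisfies
\begin{equation}\label{eq:proj}
\langle x-P_Dx,\,v-P_Dx\rangle\le 0\qquad(x\in H,\ v\in D).
\end{equation}
We also note that if $\{x_n\}$ is bounded and $\|a_n-x_n\|\to0$, then for each
$v\in H$
\begin{equation}\label{eq:close}
\|x_n-v\|^2-\|a_n-v\|^2=\langle x_n-a_n,\,x_n+a_n-2v\rangle\to0 .
\end{equation}

The assumptions on a bifunction $f$ are those of \cite{HMA}:
\begin{itemize}
\item[A1.] $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$;
\item[A2.] there are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
\[
f(x,y)+f(y,z)-f(x,z)\ge-c_1\|x-y\|^2-c_2\|y-z\|^2;
\]
\item[A3.] $f$ is jointly weakly continuous;
\item[A4.] each $f(x,\cdot)$ is convex and has a subgradient at every point of
$C$.
\end{itemize}
By A4 and $f(x,x)=0$, each $f(x,\cdot)$ is finite and lower semicontinuous on
$C$, so the minimizers below exist and are unique.

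\begin{lemma}\label{lem:eg}
Let $f$ satisfy {\rm A2} and {\rm A4}, let
$0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$, and put
$\kappa=\frac12-\rho\max\{c_1,c_2\}>0$. For $x\in C$ define
\begin{equation}\label{eq:yz}
y=\argmin_{w\in C}\bigl\{\rho f(x,w)+\tfrac12\|x-w\|^2\bigr\},\qquad
z=\argmin_{w\in C}\bigl\{\rho f(y,w)+\tfrac12\|x-w\|^2\bigr\}.
\end{equation}
Then, for every $v\in C$,
\begin{equation}\label{eq:eg}
\kappa\bigl(\|x-y\|+\|y-z\|\bigr)^2-2\rho f(y,v)\le\|x-v\|^2-\|z-v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $w$ minimizes $h=g+\|x-\cdot\|^2$ over $C$, where $g$ is convex.
For $v\in C$ and $0<t<1$,
\[
h(w)\le h\bigl((1-t)w+tv\bigr)\le(1-t)h(w)+th(v)-t(1-t)\|w-v\|^2 .
\]
Subtracting $(1-t)h(w)$, dividing by $t$ and letting $t\to0$ gives
$h(w)+\|w-v\|^2\le h(v)$. Applied to the two problems in \eqref{eq:yz}, this
yields
\begin{align*}
2\rho f(x,y)+\|x-y\|^2+\|y-z\|^2&\le2\rho f(x,z)+\|x-z\|^2,\\
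2\rho f(y,z)+\|x-z\|^2+\|z-v\|^2&\le2\rho f(y,v)+\|x-v\|^2 .
\end{align*}
Add these and use A2 to obtain
\[
2\kappa\bigl(\|x-y\|^2+\|y-z\|^2\bigr)-2\rho f(y,v)\le\|x-v\|^2-\|z-v\|^2 .
\]
Since $(a+b)^2\le2(a^2+b^2)$, inequality \eqref{eq:eg} follows.
\end{proof}

For $v\in EP(f)$ this is essentially the estimate of \cite{Anh,QMN}. The proof
is the familiar double use of the three-point inequality \cite{CT}, as in
Nemirovski's analysis of the prox-method \cite{Nem}, where the test point is
also left free.

\section{Main results}
From now on $F\neq\emptyset$, each $S_j:C\to C$ is nonexpansive, and each $f_i$
satisfies A1--A4. By taking maxima we may use the same $c_1,c_2$ for all $i$.
We fix $x_0\in C$ and $0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$. The three
algorithms below are those of \cite{HMA}. We let them run indefinitely, and
treat the stopping test in Remark \ref{rem:stop}. Ties may be broken in any
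way.

\begin{algorithm}[Mann version]\label{alg:1}
Choose $\{\alpha_n\}\subset[0,1)$. For $n=0,1,\dots$ do the following.

\noindent\textbf{Step 1.} For each $i$, let $y_n^i,z_n^i$ be the points
\eqref{eq:yz} for $f=f_i$ and $x=x_n$.

\noindent\textbf{Step 2.} Let $\bar z_n$ be one of $z_n^1,\dots,z_n^N$ at
greatest distance from $x_n$.

\noindent\textbf{Step 3.} For each $j$, put
$u_n^j=\alpha_nx_n+(1-\alpha_n)S_j\bar z_n$.

\noindent\textbf{Step 4.} Let $\bar u_n$ be one of $u_n^1,\dots,u_n^M$ at
greatest distance from $x_n$.

\noindent\textbf{Step 5.} Put $C_n=\{v\in C:\|\bar u_n-v\|\le\|x_n-v\|\}$ and
define $x_{n+1}$ by \eqref{eq:hybrid}.
\end{algorithm}

If $q\in F$, then $f_i(y_n^i,q)\le0$ by A1. For $v=q$ the term containing $f$
may therefore be dropped from \eqref{eq:eg}. In particular,
\begin{equation}\label{eq:fejer}
\|S_j\bar z_n-q\|\le\|\bar z_n-q\|\le\|x_n-q\|\qquad(q\in F,\ 1\le j\le M).
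\end{equation}
The residual we shall follow is
\[
d_n=\max_{1\le j\le M}\|S_j\bar z_n-x_n\| .
\]

\begin{lemma}\label{lem:cluster}
Let $\{x_n\}$ be any sequence in $C$, with $y_n^i,z_n^i,\bar z_n$ given by
Steps 1 and 2. If $x_n\rightharpoonup p$ and $d_n\to0$, then $p\in F$.
\end{lemma}

\begin{proof}
The sequence $\{x_n\}$ is bounded and $p\in C$. Fix $q\in F$. By \eqref{eq:eg}
with $v=q$, the triangle inequality, \eqref{eq:fejer} and \eqref{eq:close},
\[
\kappa\|x_n-\bar z_n\|^2\le\|x_n-q\|^2-\|\bar z_n-q\|^2
\le\|x_n-q\|^2-\|S_1\bar z_n-q\|^2\to0 .
\]
By Step 2, $\|z_n^i-x_n\|\to0$ for every $i$. Hence, by \eqref{eq:close}, the
right-hand side of \eqref{eq:eg} for $f_i,x_n,y_n^i,z_n^i$ tends to zero for
every $v\in C$. The choice $v=q$ gives $\|x_n-y_n^i\|\to0$, so
$y_n^i\rightharpoonup p$. An arbitrary $v\in C$ then gives, by A3,
\[
f_i(p,v)\ge\limsup_n f_i(y_n^i,v)\ge0 .
\]
Thus $p\in EP(f_i)$. Finally, expanding the square and using
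$x_n\rightharpoonup p$, and then applying \eqref{eq:close} with
$a_n=S_j\bar z_n$ and with $a_n=\bar z_n$, we get
\[
\|p-S_jp\|^2=\lim_n\bigl(\|x_n-S_jp\|^2-\|x_n-p\|^2\bigr)
=\lim_n\bigl(\|S_j\bar z_n-S_jp\|^2-\|\bar z_n-p\|^2\bigr)\le0 .
\]
So $p\in F(S_j)$ for every $j$.
\end{proof}

\begin{lemma}\label{lem:hybrid}
Consider the iteration \eqref{eq:hybrid}, where at each step $C_n$ is closed and
convex and $F\subset C_n\subset C$. Put $\delta=\inf_{q\in F}\|q-x_0\|$.
\begin{itemize}
\item[\rm(i)] All iterates are defined, $\|x_n-x_0\|\le\delta$, and
$\sum_n\|x_{n+1}-x_n\|^2\le\delta^2$.
\item[\rm(ii)] If $\liminf_n d_n=0$, then $F$ has a unique point $P_Fx_0$
nearest to $x_0$, and $x_n\to P_Fx_0$ strongly.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $F\subset C=Q_0$. If $F\subset Q_n$, then $x_{n+1}$ exists, and
$F\subset C_n\cap Q_n\subset Q_{n+1}$ by \eqref{eq:proj}. So all iterates exist
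and $F\subset Q_n$ for all $n$. With $r_n=\|x_n-x_0\|$, the inequality defining
$Q_n$ can be rewritten as
\begin{equation}\label{eq:cap}
\|v-x_n\|^2\le\|v-x_0\|^2-r_n^2\qquad(v\in Q_n).
\end{equation}
Taking $v\in F$ gives $r_n\le\delta$. Taking $v=x_{n+1}$ gives
$\|x_{n+1}-x_n\|^2\le r_{n+1}^2-r_n^2$. Hence $r_n$ increases to a limit
$r\le\delta$, and summation proves (i).

(ii) Choose a subsequence along which $d_n\to0$ and $x_n$ converges weakly, say
to $p$. Lemma \ref{lem:cluster} gives $p\in F$, so by weak lower semicontinuity
of the norm
\[
\delta\le\|p-x_0\|\le r\le\delta .
\]
Thus $p$ is a nearest point of $F$ and $r=\delta$. For any nearest point $v$ of
$F$, \eqref{eq:cap} now gives
\[
\|v-x_n\|^2\le\delta^2-r_n^2\to0
\]
along the whole sequence. This proves both convergence and uniqueness.
\end{proof}

\begin{theorem}\label{thm:1}
Let $f_1,\dots,f_N$ satisfy {\rm A1--A4}, let $S_1,\dots,S_M:C\to C$ be
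nonexpansive, and let $F\ne\emptyset$. Suppose that $\limsup_n\alpha_n<1$ or,
more generally, that $\sum_n(1-\alpha_n)^2=\infty$. Then Algorithm \ref{alg:1}
is well defined and $x_n\to P_Fx_0$ strongly.
\end{theorem}

\begin{proof}
After squaring, the inequality defining $C_n$ is affine in $v$, so $C_n$ is
closed and convex. It contains $F$ by \eqref{eq:fejer} and the convexity of the
norm. Thus Lemma \ref{lem:hybrid} applies. Since $x_{n+1}\in C_n$,
\begin{equation}\label{eq:res}
(1-\alpha_n)d_n=\|\bar u_n-x_n\|
\le\|\bar u_n-x_{n+1}\|+\|x_{n+1}-x_n\|\le2\|x_{n+1}-x_n\| .
\end{equation}
Therefore $\sum_n(1-\alpha_n)^2d_n^2\le4\delta^2$, which forces
$\liminf_nd_n=0$. Apply Lemma \ref{lem:hybrid}(ii).
\end{proof}

The case $\{\alpha_n\}\subset(0,1)$, $\limsup_n\alpha_n<1$ is
\cite[Theorem 1]{HMA}.

\begin{remark}
The first display in the proof of Lemma \ref{lem:cluster} is the usual device
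for compositions with a strongly nonexpansive mapping; compare \cite{BR}. The
last display is Opial's argument for demiclosedness \cite{Opi}. Lemma
\ref{lem:hybrid}(i) and inequality \eqref{eq:cap} belong to the standard theory
of Haugazeau's method \cite{BC,Com,SS}. Part (ii) is a variant of the closing
arguments of those papers, and we claim no priority for it in isolation.
\end{remark}

\begin{remark}\label{rem:stop}
In \cite{HMA} the algorithm stops when $x_{n+1}=x_n$. In that case $d_n=0$ by
\eqref{eq:res}, and Lemma \ref{lem:cluster}, applied to a constant sequence,
gives $x_n\in F$. This recovers \cite[Lemma 7]{HMA}.
\end{remark}

\begin{remark}\label{rem:usc}
The choice $M=1$, $S_1=I$, $\alpha_n=0$ gives \cite[Corollary 1]{HMA}. Note also
that A3 was used only through the weak sequential upper semicontinuity of each
$f_i(\cdot,v)$. If $f_i(x,y)=\langle A_ix,y-x\rangle$ with $A_i$ pseudomonotone
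and $L$-Lipschitz, then A1, A2 and A4 hold with $c_1=c_2=L/2$. We thus obtain
\cite[Corollary 2]{HMA} whenever this semicontinuity holds, in particular in
finite dimensions. We do not claim it otherwise. Its proof in \cite{HMA} treats
A3 as automatic, but for $A=I$ on $C=\ell^2$ the unit vectors satisfy
$e_n\rightharpoonup0$ and $f(e_n,0)=-1\ne f(0,0)$.
\end{remark}

The second algorithm anchors the averaging at $x_0$, with a set $C_n$ of the
kind used by Martinez-Yanes and Xu \cite{MX}.

\begin{algorithm}[Halpern version]\label{alg:2}
Proceed as in Algorithm \ref{alg:1}, but in Steps 3 and 5 take
\begin{gather*}
u_n^j=\alpha_nx_0+(1-\alpha_n)S_j\bar z_n,\\
C_n=\{v\in C:\ \|\bar u_n-v\|^2\le\alpha_n\|x_0-v\|^2+(1-\alpha_n)\|x_n-v\|^2\}.
\end{gather*}
\end{algorithm}

\begin{theorem}\label{thm:2}
Let $f_i$, $S_j$ and $F$ be as in Theorem \ref{thm:1}. If
$\liminf_n\alpha_n=0$, then Algorithm \ref{alg:2} is well defined and
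$x_n\to P_Fx_0$ strongly.
\end{theorem}

\begin{proof}
The inequality defining $C_n$ is again affine in $v$. It holds on $F$ by
\eqref{eq:fejer} and the convexity of $\|\cdot\|^2$, so Lemma \ref{lem:hybrid}
applies. Along a subsequence with $\alpha_n\to0$, the inclusion $x_{n+1}\in C_n$
gives
\[
\|\bar u_n-x_{n+1}\|^2\le\alpha_n\delta^2+\|x_n-x_{n+1}\|^2\to0 ,
\]
and hence $\|\bar u_n-x_n\|\to0$. Since
$(1-\alpha_n)(S_j\bar z_n-x_n)=u_n^j-x_n-\alpha_n(x_0-x_n)$, we have
\[
(1-\alpha_n)d_n\le\|\bar u_n-x_n\|+\alpha_n\delta\to0
\]
along the same subsequence. Thus $\liminf_nd_n=0$.
\end{proof}

The third algorithm averages the points $S_j\bar z_n$ instead of selecting one
of them.

\begin{algorithm}[Averaged version]\label{alg:3}
Choose weights $\alpha_{n,j}\ge0$ with $\sum_{j=0}^M\alpha_{n,j}=1$. Proceed as
in Algorithm \ref{alg:1}, but replace Steps 3 and 4 by
\[
\bar u_n=\alpha_{n,0}x_n+\sum_{j=1}^M\alpha_{n,j}S_j\bar z_n .
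\]
\end{algorithm}

\begin{theorem}\label{thm:3}
Let $f_i$, $S_j$ and $F$ be as in Theorem \ref{thm:1}. If
$\limsup_n\min_{1\le j\le M}\alpha_{n,j}>0$, then Algorithm \ref{alg:3} is well
defined and $x_n\to P_Fx_0$ strongly.
\end{theorem}

\begin{proof}
Put $w_n^0=x_n$ and $w_n^j=S_j\bar z_n$ for $j\ge1$. For $q\in F$, expanding the
squares and using \eqref{eq:fejer} gives
\begin{equation}\label{eq:var}
\sum_{j=0}^M\alpha_{n,j}\|w_n^j-\bar u_n\|^2
=\sum_{j=0}^M\alpha_{n,j}\|w_n^j-q\|^2-\|\bar u_n-q\|^2
\le\|x_n-q\|^2-\|\bar u_n-q\|^2 .
\end{equation}
Hence $F\subset C_n$, and Lemma \ref{lem:hybrid} applies. As in \eqref{eq:res},
$\|\bar u_n-x_n\|\le2\|x_{n+1}-x_n\|\to0$, so the right-hand side of
\eqref{eq:var} tends to zero by \eqref{eq:close}. Along a subsequence on which
$\alpha_{n,1},\dots,\alpha_{n,M}$ are bounded away from zero, it follows that
$\|S_j\bar z_n-\bar u_n\|\to0$ for every $j$. Thus $\liminf_nd_n=0$.
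\end{proof}

\begin{remark}
These results contain \cite[Theorems 2 and 3]{HMA}, which assume respectively
that $\alpha_n\to0$ and that $\liminf_n\alpha_{n,0}\alpha_{n,j}>0$ for
$1\le j\le M$. The identity in \eqref{eq:var} replaces the inequality for
uniformly convex Banach spaces used there, and allows $\alpha_{n,0}=0$.
\end{remark}

\section{An example}
Theorem \ref{thm:1} allows $\alpha_n\to1$, for instance
$\alpha_n=1-(n+2)^{-1/2}$. Some restriction on the speed is necessary. Take
$H=\mathbb R$, $C=[0,1]$, $M=N=1$, $f_1=0$, $S_1=0$ and $x_0=1$, so that
$F=\{0\}$. Algorithm \ref{alg:1} gives $\bar z_n=x_n$, $\bar u_n=\alpha_nx_n$,
$Q_n=[0,x_n]$ and $C_n=[0,\frac{1+\alpha_n}2x_n]$. Therefore
\[
x_n=\prod_{k=0}^{n-1}\Bigl(1-\frac{1-\alpha_k}{2}\Bigr),
\]
which tends to $0$ exactly when $\sum_n(1-\alpha_n)=\infty$. We have not
determined whether this necessary condition is sufficient in general.

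\section*{Concluding remarks}
The three convergence theorems of \cite{HMA} follow from inequalities
\eqref{eq:eg} and \eqref{eq:cap} and the extraction of one weakly convergent
subsequence. The same proof applies to any other choice of closed convex sets
$F\subset C_n\subset C$ in \eqref{eq:hybrid} for which $\liminf_nd_n=0$ can be
verified.

\end{document}
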